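\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uy}{\underline{y}}
\newcommand{\uY}{\underline{Y}}

\begin{document}

\title{Conjugacy of Set-Markov Priors:\\
Transition Systems, Censoring and Exceptional Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
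Balan (2004) proved that a $\cQ$-Markov prior has a Markov posterior. In that theorem the observations are exact, and both the Chapman--Kolmogorov equations and the Markov property hold outside null sets which depend on the index sets. We show that the posterior always has a transition system satisfying these equations identically, and we determine all the observation channels for which the theorem remains true. We also construct a $\cQ$-Markov prior almost none of whose individual posterior distributions is Markov. This cannot happen for a strong Markov prior on an interval nor, under continuity and domination conditions, on a general space.
\end{abstract}

\section{Introduction}

In Bayesian nonparametrics the unknown distribution $P$ of a sample $\uX=(X_1,\ldots,X_n)$ is treated as a random probability measure. A class of priors is called conjugate if conditioning on the data does not lead out of it.

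The classical examples are the Dirichlet processes (Ferguson, 1973) and the neutral to the right processes on the line (Doksum, 1974). The latter remain conjugate under right censoring (Ferguson and Phadia, 1979) and have a spatial extension (James, 2006). Censoring in several dimensions is less tractable: Ghosh et al.\ (2006) obtain a conjugate bivariate model by leaving out part of the likelihood.

Balan (2004) considered the much larger class of $\cQ$-Markov priors, based on the set-indexed Markov property of Balan and Ivanoff (2002). Theorem 3.4 of that paper states that for index sets $B_1\subseteq B_2$,
\begin{equation}\label{balan}
\PP[P_{B_2}\in\Gamma\mid \cF_{B_1},\uX]=Q^{(\ux)}_{B_1B_2}(P_{B_1};\Gamma)\big|_{\ux=\uX}\quad\mbox{a.s.},
\end{equation}
where $\cF_{B_1}$ is the history of $P$ in $B_1$ and the kernels satisfy each Chapman--Kolmogorov equation almost everywhere. The closest later work known to us is Balan (2007), on the subclass of Markov jump distribution functions. We go beyond (\ref{balan}) in three ways.

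First, Balan (2004) points out that $\cQ^{(\ux)}$ may fail to be a transition system, and introduces a weaker notion for this reason. Our main result (Theorem \ref{main}) shows that the kernels can be chosen to form a transition system for \emph{every} value of the data. The family of index sets is arbitrary, and no transition system is assumed for the prior.

Secondly, the same theorem allows each $X_i$ to be observed through a channel, and gives a necessary and sufficient condition on the channel for conjugacy. On an interval, the condition admits right, left and double censoring and current status data, but excludes censoring to an interior interval. In dimension $d\geq2$ it excludes censoring to any region which, like its complement, has an interior point.

Thirdly, the null set in (\ref{balan}) depends on $B_1$ and $B_2$, so (\ref{balan}) does not say that the posterior obtained from a given sample is Markov. We show that this can be false with probability one, for every sample size (Theorem \ref{counter}). We then prove that it is true for all strong Markov priors on an interval, and for a class of priors on general spaces (Theorem \ref{single}).

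Several ideas come from the one-parameter theory. It is well known that a weight of the form ``past times future'' preserves the Markov property; see L\'eonard, R{\oe}lly and Zambrini (2014). Kuznetsov (1981) proved that a Markov process with real time and Borel state space has a transition function. Our construction is a set-indexed and conditional counterpart of that theorem. It borrows the idea of repairing the kernels on null sets of states, and it uses conditional laws as states, following Knight (1975). The reversed martingales of Section 4 are in the spirit of Chung and Walsh (1969).

Section 2 introduces the priors and the channels, and classifies the admissible channels on an interval and on a cube.

Section 3 contains the main theorem.

Section 4 deals with individual posterior distributions.

Appendix A proves a combinatorial lemma. Appendix B checks that our main theorem contains that of Balan (2004) in its original setting.

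\section{Set-Markov priors and one-sided channels}

Let $\cX$ be a Polish space and $\cL$ any family of Borel subsets of $\cX$. We speak of \emph{the interval} when $\cX=[0,1]$ and $\cL$ consists of the sets $[0,t]$; a subscript $[0,t]$ is then written $t$. We speak of \emph{the cube} when $\cX=[0,1]^d$, $d\geq2$, and $\cL$ consists of the finite unions of boxes $[0,z]$.

Let $\cM$ be the space of measures on $\cX$ of mass at most $1$, and $\cZ$ the space of probability laws on $\cM$, both with the weak topology. A random probability measure is an $\cM$-valued random variable $P$ of mass $1$. We write $P_B=P(B)$, denote by $P|_B$ the restriction of $P$ to $B$, and put
\[
\cF_B=\sigma(P|_B),\qquad \cG_B=\sigma(P|_{B^c}).
\]
Both $\sigma$-fields contain $\sigma(P_B)$. Let $\mu_B$ be the law of $P_B$, and let $R_B(z)\in\cZ$ be a version of the law of $P|_{B^c}$ given $P_B=z$.

We use two standard facts about standard Borel spaces (Kallenberg, 2017, Chapter 1). When a finite measure depends measurably on a parameter, its disintegrations and densities can be chosen jointly measurable. Also, conditioning can be iterated: if $\kappa(Y,V)$ is the law of $U$ given $(Y,V)$, then for almost every $y$, $\kappa(y,V)$ is the law of $U$ given $V$ under $\PP[\,\cdot\mid Y=y]$.

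\begin{definition}
{\rm (a) $P$ is \emph{Markov at $B$} if $\cF_B$ and $\cG_B$ are conditionally independent given $P_B$; equivalently, $R_B(P_B)$ is the law of $P|_{B^c}$ given $\cF_B$. It is \emph{set-Markov} if it is Markov at every $B\in\cL$.

(b) A \emph{transition system} is a family $\cQ$ of probability kernels $Q_{B_1B_2}$ on $[0,1]$, indexed by the pairs $B_1\subseteq B_2$ in $\cL$, such that
\[
Q_{B_1B_3}(z;\Gamma)=\int Q_{B_2B_3}(z';\Gamma)\,Q_{B_1B_2}(z;dz')
\]
for all $B_1\subseteq B_2\subseteq B_3$, all $z\in[0,1]$ and all Borel $\Gamma$. We call $P$ \emph{$\cQ$-Markov} if $Q_{B_1B_2}(P_{B_1};\cdot)$ is the law of $P_{B_2}$ given $\cF_{B_1}$ whenever $B_1\subseteq B_2$.}
\end{definition}

For the index families of Balan (2004), which include the interval and the cube, every $\cQ$-Markov prior is set-Markov (Appendix B).

We call $P$ \emph{homogeneous with base $\alpha$} if $P=\sum_jw_j\delta_{Z_j}$, where the $Z_j$ are i.i.d.\ with law $\alpha$ and independent of the weights, and with positive probability at least two weights are positive. A Dirichlet process with mean $\alpha$ is homogeneous (Sethuraman, 1994). It is Markov at every Borel set, since $P_B$ and the normalized restrictions to $B$ and $B^c$ are independent when $0<\alpha(B)<1$.

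A \emph{channel} is a probability kernel $K$ from $\cX$ to a standard Borel space: instead of $X$ one records a variable $Y$ with law $K(X;\cdot)$. Fix a probability measure $\alpha$ on $\cX$, put $\beta=\alpha K$, and choose a probability kernel $\alpha^y$ such that
\begin{equation}\label{reverse}
\alpha(dx)K(x;dy)=\beta(dy)\alpha^y(dx).
\end{equation}
A measure $\gamma$ is \emph{flat on $D$} if $\gamma|_D=c\,\alpha|_D$ for some $c\geq0$. Flatness passes to subsets, to increasing countable unions, and to the union of two sets whose intersection has positive $\alpha$-measure. Hence the Borel sets
\[
S_B=\{y:\alpha^y\mbox{ is flat on }B^c\}
\]
satisfy
\begin{equation}\label{S}
B\subseteq B'\ \Rightarrow\ S_B\subseteq S_{B'},\qquad B_m\downarrow B\ \Rightarrow\ S_{B_m}\downarrow S_B.
\end{equation}

\begin{definition}
{\rm The channel $K$ is \emph{one-sided at $B$} (relative to $\alpha$) if, for $\beta$-almost every $y$, $\alpha^y$ is flat on $B$ or flat on $B^c$. It is \emph{one-sided} if this holds for every $B\in\cL$.}
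\end{definition}

Thus an observation may change the odds of $B$ against $B^c$, but it may change the shape of the distribution within only one of the two sets.

\begin{proposition}\label{classify}
(a) On the interval, $K$ is one-sided if and only if for $\beta$-almost every $y$ there is a point $t$ such that $\alpha^y$ is flat on $[0,t)$ and flat on $(t,1]$.

(b) On the cube, suppose that $\alpha$ has full support. Then $K$ is one-sided if and only if for $\beta$-almost every $y$ there is a point $t$ such that $\alpha^y$ is flat on $\cX\setminus\{t\}$.
\end{proposition}

\begin{proof}
Both conditions are sufficient because flatness passes to subsets. Suppose that $K$ is one-sided.

(a) For almost every $y$, the alternative in the definition holds at $[0,s]$ for all rational $s$. By (\ref{S}) there is a least $t$ with $y\in S_t$. Then $\alpha^y$ is flat on $(t,1]$. It is flat on $[0,s]$ for all rational $s<t$, and hence on $[0,t)$.

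(b) Divide the cube into cells which are products of the intervals $[0,2^{-m}]$ and $(k2^{-m},(k+1)2^{-m}]$, $1\leq k<2^m$. The union of a lower set of cells belongs to $\cL$. For almost every $y$ the alternative holds at all these unions, for all $m\geq1$. By Lemma \ref{grid}, $\alpha^y$ is flat outside a single cell $C_m$. A subsequence of $(C_m)$ converges to a point $t$. Then $\alpha^y$ is flat outside every ball around $t$, and hence on $\cX\setminus\{t\}$.
\end{proof}

\noindent{\bf Examples}: The censoring variables below are independent of $X$.
\begin{enumerate}
\item For an exact observation, $\alpha^y=\delta_y$. If the observation is lost, or replaced by independent noise, with a fixed probability, then $\alpha^y$ is a mixture of $\alpha$ and a point mass. These channels are one-sided for all $\cL$ and $\alpha$.
\item On the interval, under right, left or double censoring, $\alpha^y$ is a point mass or is $\alpha$ conditioned on an initial or final segment. For current status data, possibly with fixed misclassification rates, the density $d\alpha^y/d\alpha$ is constant on each side of the inspection time. These channels are one-sided for every $\alpha$.
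\item Let $\alpha$ have full support, and suppose that on a set of positive $\beta$-measure $\alpha^y=\alpha(\,\cdot\mid A_y)$. On the interval, the channel is not one-sided if $A_y=(l_y,r_y]$ with $0<l_y<r_y<1$. On the cube, it is not one-sided if $A_y$ and $A_y^c$ both have interior points. This covers simultaneous right censoring of all the coordinates.
\end{enumerate}

\section{The posterior transition system}

Let $K_1,\ldots,K_n$ be channels, $n\geq0$. We say that $\uY=(Y_1,\ldots,Y_n)$ is a \emph{sample from $P$ observed through} these channels if, given $P$, the $Y_i$ are independent with laws $PK_i$. Let $S^i_B$ be the set $S_B$ for $K_i$, and put
\[
J_B(\uy)=\{i:y_i\notin S^i_B\}.
\]
For $J\subseteq\{1,\ldots,n\}$ we write $y_J=(y_j)_{j\in J}$.

The main theorem rests on two lemmas. The first separates the observations which concern $P|_B$ from those which concern $P|_{B^c}$.

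\begin{lemma}\label{factor}
Suppose that $P$ is Markov at $B$, that $\EE P\ll\alpha$, and that each $K_i$ is one-sided at $B$. There are Borel maps $(z,y_J)\mapsto R^J_B(z,y_J)\in\cZ$, with $R_B^\emptyset=R_B$, such that on $\{J_B(\uY)=J\}$ the law of $P|_{B^c}$ given $(\cF_B,\uY)$ is $R^J_B(P_B,Y_J)$.
\end{lemma}

\begin{proof}
Consider one channel. For $y\in S_B$ we have $\alpha^y|_{B^c}=c(y)\alpha|_{B^c}$, where $c(y)=\alpha^y(B^c)/\alpha(B^c)$ and $0/0=0$. By (\ref{reverse}), for $\alpha$-almost every $x\in B^c$ the restriction of $K(x;\cdot)$ to $S_B$ is the fixed finite measure $\lambda=c1_{S_B}\beta$. In the same way, by one-sidedness, the restriction of $K(x;\cdot)$ to $S_B^c$ is a fixed finite measure $\lambda'$ for $\alpha$-almost every $x\in B$. Almost surely, $P$ gives no mass to the exceptional points. With $u=P|_B$ and $v=P|_{B^c}$, it follows that almost surely
\begin{equation}\label{ab}
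\begin{aligned}
(PK_i)|_{S^i_B}&=a_i(u):=(uK_i)|_{S^i_B}+(1-u(\cX))\lambda_i,\\
(PK_i)|_{(S^i_B)^c}&=b_i(v):=(vK_i)|_{(S^i_B)^c}+(1-v(\cX))\lambda_i'.
\end{aligned}
\end{equation}
Let $I$ be the complement of $J$, and put $a_I=\bigotimes_{i\in I}a_i$ and $b_J=\bigotimes_{j\in J}b_j$. On $\{J_B(\uY)=J\}$, the law of $(u,v,\uY)$ is
\begin{equation}\label{joint}
\PP[P|_B\in du]\;a_I(u;dy_I)\;R_B(z;dv)\;b_J(v;dy_J),\qquad z=u(\cX).
\end{equation}
Disintegrate the last two factors, measurably in $z$:
\begin{equation}\label{bbar}
R_B(z;dv)\,b_J(v;dy_J)=\bar b_J(z;dy_J)\,R^J_B(z,y_J;dv).
\end{equation}
Substitution in (\ref{joint}) identifies $R_B^J(z,y_J)$ as the law of $v$ given $(u,\uY)$.
\end{proof}

The second lemma produces kernels which compose exactly. For $\Lambda\in\cZ$, let $c_B(\Lambda,p)$ be the law of $p|_{B^c}$ given $p|_B$ when $p$ has law $\Lambda$. We choose it as a Borel function of $(\Lambda,p|_B)$, and define a kernel on $\cZ$ by
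\[
T_B(\Lambda;\cdot)=\Lambda\{p:c_B(\Lambda,p)\in\cdot\,\}.
\]

\begin{lemma}\label{predict}
(a) Let $\xi$ be an $\cM$-valued random variable and $\cH$ a $\sigma$-field. Let $\Lambda$ be the law of $\xi$ given $\cH$, and $\Lambda'$ the law of $\xi|_{B^c}$ given $\cH\vee\sigma(\xi|_B)$. Then the law of $\Lambda'$ given $\cH$ is $T_B(\Lambda;\cdot)$.

(b) If $B_1\subseteq B_2$, then for every $\Lambda_0\in\cZ$,
\[
\int T_{B_2}(\Lambda;\cdot)\,T_{B_1}(\Lambda_0;d\Lambda)=T_{B_2}(\Lambda_0;\cdot).
\]
\end{lemma}

\begin{proof}
(a) For $A\in\cH$ and bounded Borel $f,g$,
\begin{align*}
\EE[1_Af(\xi|_B)g(\xi|_{B^c})]
&=\EE\Big[1_A\int f(p|_B)\,c_B(\Lambda,p)(g)\,\Lambda(dp)\Big]\\
&=\EE[1_Af(\xi|_B)\,c_B(\Lambda,\xi)(g)].
\end{align*}
Thus $\Lambda'=c_B(\Lambda,\xi)$ a.s. The claim follows because $\Lambda$ is $\cH$-measurable.

(b) Let $p$ have law $\Lambda_0$. Apply (a) with $\cH=\sigma(p|_{B_1})$, $\xi=p|_{B_1^c}$ and $B=B_2$. Here $\cH\vee\sigma(\xi|_{B_2})=\sigma(p|_{B_2})$ and $\xi|_{B_2^c}=p|_{B_2^c}$. So $\Lambda=c_{B_1}(\Lambda_0,p)$ and $\Lambda'=c_{B_2}(\Lambda_0,p)$ a.s., and it remains to take expectations.
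\end{proof}

\begin{theorem}\label{main}
(a) Let $P$ be set-Markov with $\EE P\ll\alpha$, and let $\uY$ be a sample from $P$ observed through one-sided channels. Then for every $B\in\cL$,
\begin{equation}\label{CI}
\cF_B\mbox{ and }\cG_B\mbox{ are conditionally independent given }(P_B,\uY).
\end{equation}
Moreover, there are kernels $Q^{(\uy)}_{B_1B_2}(z;\cdot)$, Borel in $(\uy,z)$, such that:
\begin{enumerate}
\item[(i)] $\cQ^{(\uy)}$ is a transition system for every $\uy$;
\item[(ii)] $\PP[P_{B_2}\in\Gamma\mid\cF_{B_1},\uY]=Q^{(\uY)}_{B_1B_2}(P_{B_1};\Gamma)$ a.s., for all $B_1\subseteq B_2$ in $\cL$ and all Borel $\Gamma$;
\item[(iii)] $Q^{(\uy)}_{B_1B_2}$ depends on $\uy$ only through $J=J_{B_1}(\uy)$ and $y_J$.
\end{enumerate}

(b) Conversely, suppose that (\ref{CI}) holds at $B$ for one observation through $K$ and one homogeneous prior with base $\alpha$. Then $K$ is one-sided at $B$.

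Consequently, a channel gives (\ref{CI}) for all $B\in\cL$, all sample sizes and all set-Markov priors with $\EE P\ll\alpha$ if and only if it is one-sided.
\end{theorem}

\begin{proof}
(a) Put $R_B^{(\uy)}(z)=R_B^J(z,y_J)$ with $J=J_B(\uy)$. By Lemma \ref{factor}, the law of $P|_{B^c}$ given $(\cF_B,\uY)$ is $\Lambda_B:=R^{(\uY)}_B(P_B)$. This proves (\ref{CI}).

We now carry the kernels $T_B$ from $\cZ$ to $[0,1]$. The unit interval contains uncountably many disjoint uncountable Borel sets, so one of them, $N_B$, has $\mu_B(N_B)=0$. Choose a Borel isomorphism $j_B:\cZ\to N_B$. Put $m(\Lambda)=1-\int p(\cX)\Lambda(dp)$, and define
\[
\varphi_B^{\uy}(z)=\begin{cases}R_B^{(\uy)}(z)&\mbox{if }z\notin N_B,\\ j_B^{-1}(z)&\mbox{if }z\in N_B,\end{cases}
\qquad
\psi_B^{\uy}(\Lambda)=\begin{cases}m(\Lambda)&\mbox{if }\varphi_B^{\uy}(m(\Lambda))=\Lambda,\\ j_B(\Lambda)&\mbox{otherwise.}\end{cases}
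\]
These maps are jointly Borel, and in both cases of the second definition
\begin{equation}\label{inverse}
\varphi_B^{\uy}(\psi_B^{\uy}(\Lambda))=\Lambda .
\end{equation}
Almost surely $P_B\notin N_B$ and $m(\Lambda_B)=P_B$. Therefore
\begin{equation}\label{code}
\varphi_B^{\uY}(P_B)=\Lambda_B,\qquad \psi_B^{\uY}(\Lambda_B)=P_B\qquad\mbox{a.s.}
\end{equation}
Set $Q^{(\uy)}_{BB}(z;\cdot)=\delta_z$ and, for $B_1\subsetneq B_2$,
\[
Q^{(\uy)}_{B_1B_2}(z;\Gamma)=T_{B_2}\big(\varphi^{\uy}_{B_1}(z);(\psi^{\uy}_{B_2})^{-1}\Gamma\big).
\]

The Chapman--Kolmogorov equation is trivial if two of the three sets coincide. For $B_1\subsetneq B_2\subsetneq B_3$, omitting $\uy$, (\ref{inverse}) and Lemma \ref{predict}(b) give
\begin{align*}
\int Q_{B_2B_3}(z';\Gamma)\,Q_{B_1B_2}(z;dz')
&=\int T_{B_3}(\Lambda;\psi_{B_3}^{-1}\Gamma)\,T_{B_2}(\varphi_{B_1}(z);d\Lambda)\\
&=T_{B_3}(\varphi_{B_1}(z);\psi_{B_3}^{-1}\Gamma)=Q_{B_1B_3}(z;\Gamma).
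\end{align*}
This proves (i).

For (ii), apply Lemma \ref{predict}(a) with $\cH=\cF_{B_1}\vee\sigma(\uY)$, $\xi=P|_{B_1^c}$ and $B=B_2$. The law of $\Lambda_{B_2}$ given $\cH$ is $T_{B_2}(\Lambda_{B_1};\cdot)$. Since $\uY$ is $\cH$-measurable, (ii) follows from (\ref{code}).

Finally, $\varphi_B^{\uy}$ and $\psi_B^{\uy}$ involve only the set $J_B(\uy)$ and the observations it indexes. By (\ref{S}), these data for $B_1$ determine those for $B_2$. This proves (iii).

(b) If $B$ or $B^c$ is $\alpha$-null, then $\alpha^y$ vanishes on that set for almost every $y$, and we are done. So let $0<\alpha(B)<1$. Then $\mu_B((0,1))>0$, by the assumption on the weights.

Take bounded Borel functions $f$ and $g$ with $f=0$ on $B^c$, $g=0$ on $B$, and $\alpha(f)=\alpha(g)=0$. Let $\cH$ be generated by the weights and the indicators $1_B(Z_j)$. Given $\cH$, the $Z_j$ are independent, each with law $\alpha(\,\cdot\mid B)$ or $\alpha(\,\cdot\mid B^c)$, and all the variables $f(Z_j)$, $g(Z_j)$ are centered. Put
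\[
W=\frac{1}{\alpha(B)}\sum_jw_j^2\,1_B(Z_j),\qquad W'=\frac{1}{\alpha(B^c)}\sum_jw_j^2\,1_{B^c}(Z_j).
\]
Expanding the sums, we obtain for bounded Borel $h$
\begin{gather*}
\EE[P(h)\mid\cH]=P_B\frac{\alpha(h1_B)}{\alpha(B)}+(1-P_B)\frac{\alpha(h1_{B^c})}{\alpha(B^c)},\\
\EE[P(f)P(h)\mid\cH]=W\alpha(fh),\qquad \EE[P(g)P(h)\mid\cH]=W'\alpha(gh),\\
\EE[P(f)P(g)P(h)\mid\cH]=0.
\end{gather*}
For the last identity, a nonzero term $f(Z_i)g(Z_j)h(Z_l)$ has $i\neq j$. One of its two centered factors is thus conditionally independent of the other factors.

Take $h=Kk$ with $k$ bounded and Borel. Then $P(h)=\EE[k(Y)\mid P]$ and, by (\ref{reverse}), $\alpha(fh)=\int\alpha^y(f)k(y)\beta(dy)$, and similarly with $g$, $1_B$ or $1_{B^c}$ in place of $f$. The first identity shows that $(P_B,Y)$ has the density
\[
D(z,y)=z\frac{\alpha^y(B)}{\alpha(B)}+(1-z)\frac{\alpha^y(B^c)}{\alpha(B^c)}
\]
with respect to $\mu_B\otimes\beta$. This density is positive for $0<z<1$. By the other identities, the conditional means of $P(f)$, $P(g)$ and $P(f)P(g)$ given $(P_B,Y)=(z,y)$ are
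\[
\frac{\EE[W\mid P_B=z]\,\alpha^y(f)}{D(z,y)},\qquad
\frac{\EE[W'\mid P_B=z]\,\alpha^y(g)}{D(z,y)},\qquad 0.
\]
Both $W$ and $W'$ are positive on $\{0<P_B<1\}$. So (\ref{CI}) forces $\alpha^y(f)\alpha^y(g)=0$ for $\beta$-almost every $y$.

Apply this to
\[
f=1_{A\cap B}-\alpha(A\mid B)1_B,\qquad g=1_{A'\cap B^c}-\alpha(A'\mid B^c)1_{B^c},
\]
with $A,A'$ in a countable generating algebra. For almost every $y$, either all the $\alpha^y(f)$ vanish or all the $\alpha^y(g)$ vanish. That is, $\alpha^y$ is flat on $B$ or on $B^c$.

The last assertion follows from (a), and from (b) applied to a Dirichlet process.
\end{proof}

\noindent{\em Comments}: 1. For exact observations take $\alpha=\EE P$. Part (a) then contains Theorem 3.4 of Balan (2004), with a transition system in place of the ``posterior transition system'' defined there; see Appendix B.

2. The case $n=0$ shows that every set-Markov random probability measure is $\cQ$-Markov for some transition system $\cQ$.

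3. The states in $N_B$ serve only to store conditional laws. We do not claim that $Q^{(\uy)}_{B_1B_2}(z;\cdot)$ is carried by $[z,1]$ for every $(\uy,z)$; the definition of a transition system does not require it.

\section{The Markov property of individual posterior distributions}

Let $\Pi^{\uy}$ be the law of $P$ given $\uY=\uy$. By (\ref{CI}), for each $B\in\cL$ almost every $\Pi^{\uy}$ is Markov at $B$. We now ask whether almost every $\Pi^{\uy}$ is Markov at all $B$. The answer does not depend on the version of $\Pi^{\uy}$, and in general it is negative.

\begin{theorem}\label{counter}
There is a $\cQ$-Markov prior on the interval such that, for every $n\geq1$ and almost every exact sample $\ux$ of size $n$, the posterior $\Pi^{\ux}$ is not set-Markov.
\end{theorem}

\begin{proof}
We work on $[0,3]$, which can be rescaled. Let $U$ be uniform on $(0,1)$, let $\varepsilon$ be uniform on $\{0,1\}$ and independent of $U$, and put $\xi=(U+\varepsilon)/2$. Note that $\xi$ determines $(U,\varepsilon)$. Define a distribution function by
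\[
P_t=\begin{cases}
0,& t<U,\\
\xi/2,& U\leq t<U+1,\\
1/2,& t=U+1,\\
1/2+(1+\xi)2^{-k-2},& U+1+2^{-k}\leq t<U+1+2^{-k+1},\ k\geq1,\\
1,& t\geq U+2.
\end{cases}
\]
The measure $P$ is purely atomic. Its atoms are the points $U+a$, with $a$ in $\Delta=\{0,1\}\cup\{1+2^{-k}:k\geq0\}$, and they have masses $m_a(\xi)>0$.

Fix $t$. Almost surely $t\neq U+1$. If $P_t=0$ or $P_t=1$, one of the two restrictions of $P$ vanishes. Otherwise $P_t$ lies in one of the disjoint intervals $(0,\frac12)$ and $(\frac12+2^{-k-2},\frac12+2^{-k-1})$, so it determines $\xi$ and hence $P$. Thus $P$ is Markov at $t$. By Theorem \ref{main} with $n=0$, it is $\cQ$-Markov.

Given $\uX$, the variable $U$ lies in the countable set $X_1-\Delta$. Given $(U,\uX)$, the probability of $\varepsilon=e$ is proportional to $\prod_im_{X_i-U}((U+e)/2)$, which is positive for $e=0,1$. So for almost every $\ux$ there is a $u$ such that $(U,\varepsilon)=(u,0)$ and $(U,\varepsilon)=(u,1)$ both have positive posterior probability.

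Take $t=u+1$. Then $\{P_t=1/2\}=\{U=u\}$. This event has positive posterior probability, and $\varepsilon$ is not degenerate on it. On this event $P|_{[0,t]}$ determines $\varepsilon$ through its atom at $u$, and $P|_{(t,3]}$ does so through its atom at $u+2$. Hence $\Pi^{\ux}$ is not Markov at $t$.
\end{proof}

This does not contradict (\ref{balan}), where the sets are fixed before the sample is drawn. It shows that some regularity of the prior is needed.

From now on we assume that there is a countable family $\cL_0\subseteq\cL$ such that every $B\in\cL$ is the limit of a decreasing sequence in $\cL_0$. On the interval and the cube, the sets with rational corners will do. We consider two conditions on a set-Markov prior.

\medskip
{\em Condition R.} The versions $R_B$ can be chosen so that, for all $p$ in a Borel set $\cM_0$ of prior probability one, $R_{B_m}(p(B_m))\to R_B(p(B))$ whenever $B_m\downarrow B$ in $\cL$.

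\medskip
{\em Condition D.} For each $C\in\cL_0$ and $k\geq1$, there is a finite measure on $\cX^k$ which dominates $\int v^{\otimes k}R_C(z;dv)$ for $\mu_C$-almost every $z$.

\medskip
\noindent{\bf Examples}:
\begin{enumerate}
\item On the interval, let $(\bar\cF_t)$ be the right-continuous completed filtration of $(P_t)$. Call $P$ \emph{strong Markov} if $R_t(z)$ can be chosen jointly Borel so that $R_\tau(P_\tau)$ is the law of $P|_{(\tau,1]}$ given $\bar\cF_\tau$, for every stopping time $\tau\leq1$. Then Condition R holds. Indeed, for bounded continuous $f$, the process $R_t(P_t)(f)$ is the optional projection of $f(P|_{(t,1]})$. The optional projection of a bounded right-continuous process is a.s.\ right-continuous (Dellacherie and Meyer, 1982, VI.47). Apply this to a countable convergence-determining family of functions $f$.
\item Let $P$ be neutral to the right on the interval. On $\{P_t<1\}$, the law $\nu_t$ of $P|_{(t,1]}/(1-P_t)$ given $\cF_t$ is not random. Let $R_t(z)$ be the image of $\nu_t$ under multiplication by $1-z$, or the point mass at the zero measure if $P_t=1$ a.s. Since $\{P_s<1\}\uparrow\{P_t<1\}$ as $s\downarrow t$, the law $\nu_t$ is right-continuous in $t$ where it is defined. So Condition R holds.
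\item A Dirichlet process satisfies Condition R on any space: realize all the laws $R_B(z)$ by rescaling restrictions of one gamma random measure. Every homogeneous prior satisfies Condition D. Indeed, condition on the weights and the indicators $1_C(Z_j)$. The $k$-th moment measure of $P|_{C^c}$ is then a combination of finitely many fixed measures, one for each partition of $\{1,\ldots,k\}$.
\end{enumerate}

We keep the hypotheses of Theorem \ref{main}(a). For $I\subseteq\{1,\ldots,n\}$, let $\Pi^{y_I}$ be the law of $P$ given $Y_I=y_I$. The next lemma handles the observations which concern the inside of a set.

\begin{lemma}\label{inside}
Assume Condition R. For almost every $y_I$, we have $\Pi^{y_I}(\cM_0)=1$ and the following holds. For every $B\in\cL$ such that $y_i\in S^i_B$ for all $i\in I$, the law of $P|_{B^c}$ given $\cF_B$ under $\Pi^{y_I}$ is $R_B(P_B)$.
\end{lemma}

\begin{proof}
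The first claim is clear. Lemma \ref{factor}, applied to the sample $Y_I$ with $J=\emptyset$, gives the second for all $B\in\cL_0$, outside one null set. For a general $B$, take $B_m\downarrow B$ with $B_m\in\cL_0$. By (\ref{S}), $y_i\in S^i_{B_m}$ for all $i\in I$. So for $A\in\cF_B$ and bounded continuous $f$,
\[
\int_Af(P|_{B_m^c})\,d\Pi^{y_I}=\int_AR_{B_m}(P_{B_m})(f)\,d\Pi^{y_I}.
\]
Let $m\to\infty$. On the left, $P|_{B_m^c}\to P|_{B^c}$ in total variation. On the right, use Condition R.
\end{proof}

On the interval, the remaining observations are handled by the following lemma. It requires no densities.

\begin{lemma}\label{outside}
Let $0\leq s<r\leq1$, and let $P$ be a random probability measure on $[0,1]$. Suppose that there are kernels $R_t$, $s\leq t\leq1$, such that $R_t(P_t)$ is the law of $P|_{(t,1]}$ given $\cF_t$ and is a.s.\ right-continuous in $t$. Let $V$ take values in a standard Borel space and be conditionally independent of $P$ given $\cG_r$. Then for almost every $w$, the law of $P$ given $V=w$ is Markov at every $t\in[s,r)$.
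\end{lemma}

\begin{proof}
Consider the countably many events
\[
A=\{P_{q_1}\leq c_1,\ldots,P_{q_k}\leq c_k\},
\]
with rational $c_i$ and rational $q_i\in[0,r)$. Fix one, and put $s_A=\max(s,q_1,\ldots,q_k)$. Below, $\theta$ is always rational.

For $\theta\in[s_A,1]$, the Markov property gives a Borel function $g_\theta$, with values in $[0,1]$, such that $\PP[A\mid\cG_\theta]=g_\theta(P_\theta)$. As $\theta$ decreases, these variables form a bounded martingale. Hence, almost surely, the strict right limits
\[
M_t=\lim_{\theta\downarrow t}g_\theta(P_\theta),\qquad s_A\leq t<1,
\]
all exist and are right-continuous in $t$. The process $M$ is adapted to $(\bar\cF_t)$, so it is optional. It is also a function of the future: $M_t=H_t(P|_{(t,1]})$, where
\[
H_t(v)=\limsup_{\theta\downarrow t}g_\theta\big(1-v((\theta,1])\big)
\]
is Borel in $(t,v)$. The process $\Lambda_t=R_t(P_t)$ is adapted and right-continuous, so $\Lambda_t(H_t)$ is optional too.

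Let $\tau$ be a stopping time with values in $[s_A,1)\cup\{\infty\}$. On $\{\tau<\infty\}$ put $\tau_m=2^{-m}(\lfloor2^m\tau\rfloor+1)$. Let $E\in\bar\cF_\tau$ be contained in $\{\tau<\infty\}$. Since $\tau_m>\tau$, the event $E\cap\{\tau_m=\theta\}$ belongs to $\cF_\theta$ up to a null set. Thus, for bounded continuous $f$,
\[
\EE[1_Ef(P|_{(\tau_m,1]})]=\EE[1_E\Lambda_{\tau_m}(f)].
\]
Letting $m\to\infty$, we see that $\Lambda_\tau$ is the law of $P|_{(\tau,1]}$ given $\bar\cF_\tau$ on $\{\tau<\infty\}$. As $\tau$ and $M_\tau$ are $\bar\cF_\tau$-measurable, on this event
\[
M_\tau=\EE[H_\tau(P|_{(\tau,1]})\mid\bar\cF_\tau]=\Lambda_\tau(H_\tau)\quad\mbox{a.s.}
\]
By the optional section theorem, two optional processes which agree at every stopping time, where it is finite, are indistinguishable (Dellacherie and Meyer, 1978, IV.84--87). So, almost surely,
\begin{equation}\label{path}
\lim_{\theta\downarrow t}g_\theta(P_\theta)=R_t(P_t)(H_t)\qquad\mbox{for all }t\in[s_A,1).
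\end{equation}

For $\theta\in[s_A,r]$ we have $\cG_r\subseteq\cG_\theta$, and hence $\PP[A\mid\cG_\theta,V]=g_\theta(P_\theta)$. Write $\PP^w$ for the law of $P$ given $V=w$. For almost every $w$ and all the events $A$, (\ref{path}) holds $\PP^w$-a.s., and $\PP^w[A\mid\cG_\theta]=g_\theta(P_\theta)$ for all $\theta\in[s_A,r]$.

Fix such a $w$ and any $t\in[s,r)$. We have $\cG_t=\bigvee_{\theta>t}\cG_\theta$. If $s_A\leq t$, martingale convergence under $\PP^w$ and (\ref{path}) give
\[
\PP^w[A\mid\cG_t]=R_t(P_t)(H_t),
\]
which is a function of $P_t$. The events $A$ with $s_A\leq t$ form a $\pi$-system which, together with $P_t$, generates $\cF_t$. So $\PP^w$ is Markov at $t$.
\end{proof}

\begin{theorem}\label{single}
Let $P$ and $\uY$ be as in Theorem \ref{main}(a). Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] the sample space is the interval and Condition R holds;
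\item[(b)] Conditions R and D hold;
\item[(c)] $P$ has finite support almost surely.
\end{enumerate}
Then, for all $\uy$ outside a single null set, $\Pi^{\uy}$ is set-Markov and is $\cQ$-Markov for some transition system $\cQ$.
\end{theorem}

\begin{proof}
It is enough to prove the set-Markov property, since Theorem \ref{main} with $n=0$ then applies to $\Pi^{\uy}$. By (\ref{CI}), almost every $\Pi^{\uy}$ is Markov at all $C\in\cL_0$. Throughout, $I$ and $J$ are complementary subsets of $\{1,\ldots,n\}$.

(a) Fix $I$ and a rational $r\in(0,1]$. By (\ref{S}),
\[
s(y_I)=\min\{t\in[0,1]:y_i\in S^i_t\mbox{ for all }i\in I\}
\]
is well defined and Borel. Let $E_{I,r}$ be the set of $\uy$ such that $y_j\notin S_r^j$ for all $j\in J$, and $\Pi^{\uy}$ fails to be Markov at some $t\in[s(y_I),r)$.

This set is universally measurable. Indeed, the laws of $P|_{(t,1]}$ given $\cF_t$ and given $P_t$ under $\Pi^{\uy}$ can be chosen jointly Borel in $(\uy,t,P)$. The Markov property at $t$ says that they agree $\Pi^{\uy}$-a.s., which is a Borel condition on $(\uy,t)$. So $E_{I,r}$ is the projection of a Borel set.

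Let $V=Y_J$ if $Y_j\notin S^j_r$ for all $j\in J$, and let $V$ be an extra point otherwise. By (\ref{ab}) with $B=[0,r]$, the law of $V$ given $(P,Y_I)$ is a function of $P|_{(r,1]}$. Together with Lemma \ref{inside}, this shows that for almost every $y_I$ with $s(y_I)<r$, Lemma \ref{outside} applies under $\PP[\,\cdot\mid Y_I=y_I]$ with $s=s(y_I)$. By iterated conditioning, almost every $y_I$-section of $E_{I,r}$ is null for the law of $Y_J$ given $Y_I=y_I$. Hence $E_{I,r}$ is null.

Take $\uy$ outside all the sets $E_{I,r}$, and let $t<1$. Put $J=J_t(\uy)$, so that $s(y_I)\leq t$. By (\ref{S}), there is a rational $r>t$ with $J_r(\uy)=J$. Since $\uy\notin E_{I,r}$, the law $\Pi^{\uy}$ is Markov at $t$. The Markov property at $t=1$ is trivial.

(b) Fix $C\in\cL_0$ and $J$, and use (\ref{ab})--(\ref{bbar}) with $C$ in place of $B$. We have
\[
\bar b_J(z;\cdot)\leq\int\bigotimes_{j\in J}(vK_j+\lambda_j')\,R_C(z;dv).
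\]
Expand the product and apply Condition D to each term. This gives a finite measure $\rho$ and a Borel function $h$ with $\bar b_J(z;dy_J)=h(z,y_J)\rho(dy_J)$ for $\mu_C$-almost every $z$. By (\ref{joint}), on $\{J_C(\uY)=J\}$ the law of $(P|_C,\uY)$ is
\[
\PP[Y_I\in dy_I]\;\Pi^{y_I}[P|_C\in du]\;h(u(\cX),y_J)\,\rho(dy_J).
\]
Therefore, for almost every $\uy$ and all $C\in\cL_0$,
\begin{equation}\label{density}
\frac{d\Pi^{\uy}|_{\cF_C}}{d\Pi^{y_I}|_{\cF_C}}\mbox{ exists and is a function of }P_C,\quad\mbox{where }J=J_C(\uy).
\end{equation}

Fix $\uy$ outside the null sets in (\ref{density}) and in Lemma \ref{inside} (for all $I$), with $\Pi^{\uy}$ Markov on $\cL_0$. Let $B\in\cL$ and $J=J_B(\uy)$. By (\ref{S}), some $C\in\cL_0$ containing $B$ has $J_C(\uy)=J$. Put $\cH=\sigma(P_B,P|_{C\setminus B})$. Then $\sigma(P_C)\subseteq\cH\subseteq\cF_C$ and $\cG_B=\cH\vee\cG_C$. For $A\in\cF_B$ we obtain, $\Pi^{\uy}$-a.s.,
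\[
\Pi^{\uy}[A\mid\cG_B]=\Pi^{\uy}[A\mid\cH]=\Pi^{y_I}[A\mid\cH]=\Pi^{y_I}[A\mid P_B].
\]
The first equality uses the Markov property of $\Pi^{\uy}$ at $C$. The second holds because the density in (\ref{density}) is $\cH$-measurable. The third holds because $\Pi^{y_I}$ is Markov at $B$, by Lemma \ref{inside}. So $\Pi^{\uy}$ is Markov at $B$.

(c) Almost every $\Pi^{\uy}$ is carried by finitely supported measures and is Markov on $\cL_0$. Let $B_m\downarrow B$ with $B_m\in\cL_0$, and let $A\in\cF_B$. Then $\Pi^{\uy}[A\mid\cG_{B_m}]=g_m(P_{B_m})$ for some Borel $g_m$, and these variables converge a.s.\ to $\Pi^{\uy}[A\mid\cG_B]$. Almost surely $P_{B_m}=P_B$ for all large $m$. The limit is therefore $\limsup_mg_m(P_B)$, a function of $P_B$.
\end{proof}

Taking $\alpha=\EE P$ and using the examples of Sections 2 and 4, we obtain the following consequence.

\begin{corollary}
Let $P$ be strong Markov or neutral to the right on the interval. Suppose that each observation is exact, or is subject to independent right, left, double or current status censoring. Then almost every posterior distribution is $\cQ$-Markov for some transition system $\cQ$.
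\end{corollary}

By Theorem \ref{counter}, Condition R cannot be omitted from Theorem \ref{single}(a). We do not know whether Condition D can be omitted from (b) on the cube.

\appendix

\section{A lemma on lower sets}

Let $d,N\geq2$. Partition $\cX$ into cells of positive $\alpha$-measure, indexed by $\{0,\ldots,N-1\}^d$ with the product order. We identify a set of cells with its union, and write $\langle t\rangle=\{s:s\leq t\}$.

\begin{lemma}\label{grid}
If $\gamma$ is flat on $B$ or on $B^c$ for every lower set $B$, then $\gamma$ is flat on the complement of some cell.
\end{lemma}

\begin{proof}
Any two non-empty lower sets share the bottom cell $0$. So there is a largest lower set $L$ on which $\gamma$ is flat. Using the top cell in the same way, there is a smallest lower set $H$ such that $\gamma$ is flat on $H^c$. By hypothesis, every lower set is contained in $L$ or contains $H$.

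If $L=\cX$ we are done. Otherwise let $t$ be a minimal cell outside $L$. Then $\langle t\rangle\setminus\{t\}\subseteq L$ and $H\subseteq\langle t\rangle$, so $L\cup H^c$ contains every cell other than $t$. If $L$ meets $H^c$, then $\gamma$ is flat on their union and we are done. We are also done if $H\subseteq\{0\}$.

In the remaining case, $L\subseteq H$ and $H$ contains a unit vector $e_i$. For $j\neq i$, the axis $\langle(N-1)e_j\rangle$ does not contain $H$, so it lies in $L$ and hence in $H$. In particular $e_j\in H$, and the same argument puts the $i$-th axis in $H$. Since $H\subseteq\langle t\rangle$, the cell $t$ is the top cell. Then $L$ contains all the other cells.
\end{proof}

\section{Indexing collections}

In Balan (2004), $\cX$ is a Hausdorff space whose Borel $\sigma$-field is generated by a family $\cA$ which contains $\cX$ and is closed under intersections. The index family is $\cA(u)$, the class of finite unions of sets in $\cA$. The approximation axiom of that paper provides a countable $\cL_0\subseteq\cA(u)$ such that each $B\in\cA(u)$ is the intersection of the members of $\cL_0$ containing it. The prior is a process $(P_A)$ indexed by the Borel sets. Since $P_A=\PP[X_1\in A\mid P]$, each countable additivity relation holds almost surely. Here $\cF_B$ and $\cG_B$ are generated by the $P_A$ with Borel $A\subseteq B$ and $A\subseteq B^c$ respectively, and $\sigma$-fields are compared up to null sets.

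\medskip
{\em The histories agree.} Balan's history at $B$ is generated by the $P_A$ with $A\in\cA$ and $A\subseteq B$. By inclusion--exclusion, these determine $P_{A\cap B}$ for all $A\in\cA$. By the $\pi$-system lemma they generate $\cF_B$.

\medskip
{\em A $\cQ$-Markov prior is set-Markov.} Let $A_1,\ldots,A_k$ be distinct sets of $\cA$ forming a family closed under intersections, numbered so that $A_i\subseteq A_j$ implies $i\leq j$. Put $B_0=B$ and $B_j=B_{j-1}\cup A_j$. Iterating the $\cQ$-Markov property, $(P_{B_j})_{j\leq k}$ is conditionally independent of $\cF_B$ given $P_B$.

If $A_j\subseteq A_i$, then $B_j\setminus B_{j-1}\subseteq A_i$. Otherwise $A_i\cap A_j=A_l$ for some $l<j$, and $B_j\setminus B_{j-1}$ is disjoint from $A_i$. So each $P_{A_i\setminus B}$ is a sum of increments of $(P_{B_j})$. Every finite subfamily of $\cA$ lies in a family of this kind, and the variables $P_{A\setminus B}$, $A\in\cA$, generate $\cG_B$. Hence $P$ is Markov at $B$.

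The same argument, conditionally on the data, shows that on $\cA(u)$ a relation of the form (\ref{balan}) implies (\ref{CI}). The necessity in Theorem \ref{main}(b) therefore applies to Balan's form of conjugacy as well.

\medskip
{\em Reduction to a Polish space.} Define $e:\cX\to\{0,1\}^{\cL_0}$ by $e(x)=(1_C(x))_{C\in\cL_0}$. This map generates the Borel $\sigma$-field of $\cX$. For $B\in\cA(u)$ put
\[
B^\sharp=\{\omega:\omega_C=1\mbox{ for all }C\in\cL_0\mbox{ with }C\supseteq B\}.
\]
Then $e^{-1}(B^\sharp)=B$, and $B\mapsto B^\sharp$ preserves inclusion. Let $P^\sharp$ be a regular conditional law of $e(X_1)$ given $P$. For each Borel $D$ we have $P^\sharp(D)=P_{e^{-1}(D)}$ a.s. So the two $\sigma$-fields of $P^\sharp$ at $B^\sharp$ are $\cF_B$ and $\cG_B$, and $P^\sharp$ is set-Markov for the family of sets $B^\sharp$. The $e(X_i)$ form a sample from $P^\sharp$ and generate $\sigma(\uX)$.

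Apply Theorem \ref{main}(a) to this exact sample, and set
\[
Q^{(\ux)}_{B_1B_2}:=Q^{(e(x_1),\ldots,e(x_n))}_{B_1^\sharp B_2^\sharp}.
\]
These kernels satisfy (\ref{balan}) and form a transition system for every $\ux\in\cX^n$.

\begin{thebibliography}{99}

\bibitem{b04} R.M. Balan, Q-Markov random probability measures and their posterior distributions, Stochastic Process. Appl. 109 (2004) 295--316; arXiv:math/0412349.

\bibitem{b07} R.M. Balan, Markov jump random c.d.f.'s and their posterior distributions, Stochastic Process. Appl. 117 (2007) 359--374.

\bibitem{bi02} R.M. Balan and B.G. Ivanoff, A Markov property for set-indexed processes, J. Theoret. Probab. 15 (2002) 553--588.

\bibitem{cw69} K.L. Chung and J.B. Walsh, To reverse a Markov process, Acta Math. 123 (1969) 225--251.

\bibitem{dm} C. Dellacherie and P.-A. Meyer, Probabilities and Potential (1978) and Probabilities and Potential B (1982), North-Holland, Amsterdam.

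\bibitem{d74} K. Doksum, Tailfree and neutral random probabilities and their posterior distributions, Ann. Probab. 2 (1974) 183--201.

\bibitem{f73} T.S. Ferguson, A Bayesian analysis of some nonparametric problems, Ann. Statist. 1 (1973) 209--230.

\bibitem{fp79} T.S. Ferguson and E.G. Phadia, Bayesian nonparametric estimation based on censored data, Ann. Statist. 7 (1979) 163--186.

\bibitem{ghmr06} J.K. Ghosh, N.L. Hjort, C. Messan and R.V. Ramamoorthi, Bayesian bivariate survival estimation, J. Statist. Plann. Inference 136 (2006) 2297--2308; arXiv:2604.11819.

\bibitem{j06} L.F. James, Poisson calculus for spatial neutral to the right processes, Ann. Statist. 34 (2006) 416--440.

\bibitem{k17} O. Kallenberg, Random Measures, Theory and Applications (2017), Springer, Cham.

\bibitem{k75} F.B. Knight, A predictive view of continuous time processes, Ann. Probab. 3 (1975) 573--596.

\bibitem{k81} S.E. Kuznetsov, Any Markov process in a Borel space has a transition function, Theory Probab. Appl. 25 (1981) 384--388.

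\bibitem{lrz14} C. L\'eonard, S. R{\oe}lly and J.-C. Zambrini, Reciprocal processes. A measure-theoretical point of view, Probab. Surv. 11 (2014) 237--269.

\bibitem{s94} J. Sethuraman, A constructive definition of Dirichlet priors, Statist. Sinica 4 (1994) 639--650.

\end{thebibliography}

\end{document}
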